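# A SHORT PROOF OF THE SECOND-ORDER MULTIPLIER RULE FOR VECTOR EQUILIBRIUM PROBLEMS WITH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of T. V. Su's second-order multiplier rule for local weakly efficient solutions of a constrained vector equilibrium problem, assuming that the data are Lipschitz near the solution. When the constraint cone has interior points, one separation yields the complementarity relations and the envelope-like term together, without any calculus of tangent sets and without reflexivity. We prove the rule whenever the constraint cone has a separation property (H), which is automatic in finite dimensions and for cones with nonempty interior. For every other convex cone we give a counterexample. Thus the infinite-dimensional part of the original statement needs an additional hypothesis, and (H) is the weakest possible one on the cone.

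**KEYWORDS:** Vector equilibrium problem; Second-order contingent derivative; Envelope-like effect; Separation of convex sets.

**AMS Subject Classification:** 90C29, 90C46, 90C48, 49J52

## 1. Introduction

Vector equilibrium problems provide a common setting for vector optimization and vector variational inequalities. When the constraint cone is not polyhedral, their second-order multiplier rules contain the support function of a second-order tangent set. This is the envelope-like effect discovered by Kawasaki [6] and developed by Cominetti [2] and Penot [9]; see also Bonnans and Shapiro [1]. Second-order conditions for vector problems were obtained by Gfrerer [3] and by Gutiérrez, Jiménez and Novo [4], and for set-valued problems by Khanh and Tung [8]. Building on [8], Su [10, Theorem 3.1] gave the rule that concerns us here.

The proof in [10] first establishes primal conditions in terms of interior tangent sets, using a lemma of Khanh and Tuan [7]. It then separates and identifies the resulting functionals. For the envelope-like term it refers to a proof in [8], having recalled the formulas

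$$\operatorname{cl}IT^2(B,\beta,\delta)=A^2(B,\beta,\delta),\qquad A^2(B,\beta,\delta)+T(T(B,\beta),\delta)\subset A^2(B,\beta,\delta)$$

for a convex set $B$ with $A^2(B,\beta,\delta)\neq\emptyset$. A similar calculus underlies the Dubovitskii–Milyutin approach to related problems with equality constraints; see Huy, Kien, Lee and Tuyen [5, Lemma 2.15].

Our purpose is to do without this calculus. Let $P$ be the product of the ordering cone and the constraint cone. As in [8, 10], optimality provides points $p_n\notin-\operatorname{int}P$ with a second-order expansion. We separate $-\operatorname{int}P$ from the lower limit of the cones generated by $p_n+P$. Since cones admit every rescaling, this one convex set records the terms of orders zero, one and two, and these are the three assertions of the rule. Limits of convex sets along a fixed sequence are a familiar device, as in the sequential second-order tangent sets of [1]. What we have not found in earlier work is the use of these cones to treat all three orders at once.

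The problem is as follows. Let $X,Y,Z$ be real Banach spaces and let $C\subset X$ be nonempty. Let $Q\subset Y$ be a closed convex cone with nonempty interior, and let $S\subset Z$ be a convex cone. Both cones contain the origin. Let $g:X\to Z$, let $F:X\times X\to Y$ vanish on the diagonal, and put

$$K=\{x\in C: g(x)\in -S\}.$$

A point $\bar x\in K$ is a *local weakly efficient solution* if

$$F(\bar x,x)\notin-\operatorname{int}Q\quad\text{for all }x\in K\text{ near }\bar x. \tag{VEPC}$$

Section 2 fixes the notation. Section 3 proves part (i) of [10, Theorem 3.1] as stated, and part (ii) under condition (H) below. It also shows that part (ii) is false without (H). Section 4, which is independent of Section 3, condenses the proof of the companion sufficient condition in finite dimensions.

## 2. Preliminaries and Definitions

For $\bar x\in K$ we write

$$f=F(\bar x,\cdot),\qquad h=(f,g),\qquad P=Q\times S,\qquad b=h(\bar x)=(0,g(\bar x))\in-P.$$

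The set of continuous linear functionals that are nonnegative on $B$ is denoted by $B^+$. Put $S_{g(\bar x)}=\operatorname{cone}(S+g(\bar x))$. The normal cone to $-S$ at $g(\bar x)$ is

$$N(-S,g(\bar x))=(S_{g(\bar x)})^+=\{\eta\in S^+:\langle\eta,g(\bar x)\rangle=0\}.$$

**Definition 2.1.** ([8, 10]) Let $u\in X$ and $d=(v,w)\in Y\times Z$.

(i) The *second-order adjacent set* $A^2(B,\beta,\delta)$ consists of the vectors $a$ such that, for every sequence $t_n\to0^+$, there are $a_n\to a$ with $\beta+t_n\delta+\frac12t_n^2a_n\in B$.

(ii) The *second-order contingent derivative* $D_c^2(f_+,g_+)(\bar x,b,u,d)(x)$ of the profile mapping $(f_+,g_+)=h+P$ consists of the vectors $e$ for which there are $t_n\to0^+$, $x_n\to x$ and $e_n\to e$ with

$$b+t_nd+\tfrac12t_n^2e_n\in h(\bar x+t_nu+\tfrac12t_n^2x_n)+P. \tag{2.1}$$

Once $u,v,w$ are fixed, we abbreviate

$$A=A^2(-S,g(\bar x),w),\qquad M=\bigcup_{x\in A^2(C,\bar x,u)}D_c^2(f_+,g_+)(\bar x,b,u,d)(x).$$

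We use the Hahn–Banach separation theorem in the following form.

**(Sep)** *Let $R$ and $G$ be disjoint nonempty convex subsets of a normed space, with $G$ open and $tG\subset G$ for all $t>0$. Then some nonzero continuous linear functional is nonnegative on $R$ and nonpositive on $G$.*

**Definition 2.2.** The cone $S$ has *property* (H) if

$$\text{for each }z\in Z\setminus(-\operatorname{int}S)\text{ there is }\eta\in S^+\setminus\{0\}\text{ with }\langle\eta,z\rangle\ge0. \tag{H}$$

By (Sep), this holds if $\operatorname{int}S\ne\emptyset$. It also holds whenever $\dim Z<\infty$, because a convex cone with empty interior then lies in a hyperplane through the origin.

## 3. Second-order Necessary Optimality Conditions

**Theorem 3.1.** *Let $\bar x$ be a local weakly efficient solution of VEPC, let $h$ be Lipschitz near $\bar x$, and let $S$ satisfy* (H). *Let $u\in X$, $v\in-Q$ and $w\in-\operatorname{cl}S_{g(\bar x)}$. Then for every $(y,z)\in M$ there is a nonzero pair $(\lambda,\eta)\in Q^+\times N(-S,g(\bar x))$ such that*

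$$\langle\lambda,v\rangle=\langle\eta,w\rangle=0, \tag{3.1}$$

$$\langle\lambda,y\rangle+\langle\eta,z\rangle\ge\sup_{a\in A}\langle\eta,a\rangle, \tag{3.2}$$

*where $\sup\emptyset=-\infty$.*

*Proof.* **Case 1: $\operatorname{int}S\ne\emptyset$.** Put $e=(y,z)$, and take $x\in A^2(C,\bar x,u)$ and sequences as in (2.1). There are points $c_n=\bar x+t_nu+\frac12t_n^2x+o(t_n^2)$ in $C$. Since $h$ is Lipschitz, replacing its argument in (2.1) by $c_n$ changes its value by $o(t_n^2)$. So there are points

$$p_n=b+t_nd+\tfrac12t_n^2e+o(t_n^2)\in h(c_n)+P. \tag{3.3}$$

If $p_n\in-\operatorname{int}P$, then $h(c_n)\in-\operatorname{int}P$, so $c_n\in K$ and $f(c_n)\in-\operatorname{int}Q$. Optimality excludes this for large $n$. For such $n$ the convex set

$$R_n=\{\alpha(p_n-q):\alpha>0,\ q\in-P\}=(0,\infty)p_n+P$$

therefore misses $-\operatorname{int}P$. Hence

$$R=\{r: r_n\to r\text{ for some sequence }r_n\in R_n\}$$

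is convex and misses the open set $-\operatorname{int}P$.

For $a\in A$, choose $a_n\to a$ such that $q_n=(t_nv,\ g(\bar x)+t_nw+\frac12t_n^2a_n)\in-P$. Since also $0,b\in-P$, (3.3) shows that $R$ contains

$$b=\lim p_n,\qquad d=\lim\frac{p_n-b}{t_n},\qquad e-(0,a)=\lim\frac{p_n-q_n}{t_n^2/2}\quad(a\in A).$$

By (Sep), some nonzero $(\lambda,\eta)\in Q^+\times S^+$ is nonnegative on $R$. We evaluate it at these vectors.

- At $b$ we get $\langle\eta,g(\bar x)\rangle\ge0$. As $g(\bar x)\in-S$, equality holds, so $\eta\in N(-S,g(\bar x))$.
- At $d$ we get $\langle\lambda,v\rangle+\langle\eta,w\rangle\ge0$. Both terms are nonpositive, which gives (3.1).
- At the vectors $e-(0,a)$ we get (3.2).

**Case 2: $\operatorname{int}S=\emptyset$.** Take $\lambda=0$. It suffices to find $\eta\in S^+\setminus\{0\}$ that vanishes at $g(\bar x)$ and $w$ and satisfies $\langle\eta,z\rangle\ge0$, because such an $\eta$ is nonpositive on $A$ by Definition 2.1(i).

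The closed linear span $L$ of $S$ contains $g(\bar x)$ and $w$. If $L\ne Z$, as is always the case when $\dim Z<\infty$, take $\eta\neq0$ vanishing on $L$ and adjust its sign. If $L=Z$, choose a bounded sequence $s_n\in S$ whose closed linear span contains $g(\bar x)$, $w$ and $z$. Applying (H) to $-\sum2^{-n}s_n$ gives $\eta\in S^+\setminus\{0\}$ with $\sum2^{-n}\langle\eta,s_n\rangle\le0$. This $\eta$ vanishes at every $s_n$, hence at $g(\bar x)$, $w$ and $z$. □

**Note 3.2.** In [10, Theorem 3.1], $h$ has a Fréchet derivative that is stable at $\bar x$, that is,

$$\|\nabla h(x)-\nabla h(\bar x)\|=O(\|x-\bar x\|).$$

The derivative is then bounded near $\bar x$, so $h$ is Lipschitz there. The theorem of [10] also requires $v\in-\operatorname{bd}Q$, and that $v,w$ belong to first-order contingent derivatives at $u$. We do not need these restrictions.

Part (i) of that theorem assumes $\dim Z<\infty$ and $w\in-S$, and asserts $\langle\lambda,v\rangle=0$ and $\langle\lambda,y\rangle+\langle\eta,z\rangle\ge0$. Here (H) is automatic and $-S\subset-S_{g(\bar x)}$. Moreover $0\in A$, since $g(\bar x)+tw\in-S$ for $t>0$. So part (i) follows from (3.1)–(3.2).

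Part (ii) asserts (3.1)–(3.2) for reflexive $Z$ and any convex cone $S$. Theorem 3.1 removes reflexivity but assumes (H). The next result shows that this assumption is unavoidable, whether or not $Z$ is reflexive.

**Proposition 3.3.** *If $S$ does not satisfy* (H), *then the conclusion of Theorem 3.1 fails for some problem with constraint cone $S$, continuous linear $f,g$, and $u=0$, $v=0$, $w=0$.*

*Proof.* We have $\operatorname{int}S=\emptyset$, and there is $z_0$ with $\langle\eta,z_0\rangle<0$ for all $\eta\in S^+\setminus\{0\}$. Take $X=\mathbb R\times Z$, $Y=\mathbb R$, $Q=\mathbb R_+$ and

$$F((t,p),(t',p'))=t'-t,\qquad g(t,p)=p,\qquad C=\{0\}\cup\big(\mathbb R\times(Z\setminus(-S))\big).$$

Then $K=\{0\}$, so $\bar x=0$ is a solution. The map $h$ is the identity and $C$ is dense, so $(-1,z_0)\in M$. Since $0\in A$, (3.2) would give $-\lambda+\langle\eta,z_0\rangle\ge0$. This forces $(\lambda,\eta)=0$. □

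The failure can occur even with $C=X=\mathbb R$, as the standard example of a cone with empty interior shows.

**Example 3.4.** Let $C=X=Y=\mathbb R$, $Q=\mathbb R_+$, $Z=\ell^2$, $S=\ell^2_+$, and

$$F(s,t)=s-t,\qquad g(t)=(2^{-k}t-4^{-k})_{k\ge1}.$$

Then $K=(-\infty,0]$, the point $\bar x=0$ is a solution, and $N(-S,g(0))=\{0\}$. For zero directions $u,v,w$ we have $0\in A$, and $x=1$ gives $(-1,(2^{-k})_k)\in M$. Thus (3.2) would require $-\lambda\ge0$ with $\lambda>0$. All the hypotheses of [10, Theorem 3.1(ii)] hold in this example.

A second separation gives the common multiplier of [10, Theorem 3.2] when $S$ has interior points.

**Corollary 3.5.** *In Theorem 3.1, suppose also that $\operatorname{int}S\neq\emptyset$ and $v\in-\operatorname{bd}Q$. Let $M_0\subset M$ be convex, and put $W=M_0-(\{0\}\times A)$. Then one pair $(\lambda,\eta)$ serves for all $(y,z)\in M_0$. It satisfies $\lambda\neq0$ under the Kurcyusz–Robinson–Zowe type condition*

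$$\{z:(y,z)\in\operatorname{cone}W\text{ for some }y\}+S_{g(\bar x)}=Z. \tag{3.4}$$

*Proof.* If $W=\emptyset$, take $\eta=0$ and obtain $\lambda$ by applying (Sep) to $\{v\}$ and $-\operatorname{int}Q$.

Otherwise put $G=-\operatorname{int}P+\mathbb Rb+\mathbb Rd$. The set $A$ is convex by its definition, so $W$ is convex. For each point of $W$, Theorem 3.1 supplies a functional that is nonnegative at that point and negative on $G$. Hence $W\cap G=\emptyset$, and (Sep) gives a nonzero $(\lambda,\eta)$ that is nonnegative on $W$ and nonpositive on $G$. The first property is (3.2) on $M_0$. By the second, the pair lies in $P^+$ and vanishes at $b$ and $d$, which gives $\eta\in N(-S,g(\bar x))$ and (3.1) as before.

If $\lambda=0$ and (3.4) holds, then $\eta$ is nonnegative on all of $Z$. So $\eta=0$, a contradiction. □

**Note 3.6.** The interior assumption in Corollary 3.5 cannot be dropped even in finite dimensions. Take $X=\mathbb R^2$, $Y=Z=\mathbb R$, $Q=\mathbb R_+$, $S=\{0\}$, $C=\{(s,t):|t|\ge s^2\}$ and $h(s,t)=(s,t)$. Then $K=\{0\}$. For zero directions, $M=\mathbb R^2$ and $A=\{0\}$, so there is no common multiplier.

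## 4. Second-order Sufficient Optimality Conditions

For completeness we also prove the sufficient condition of [10]. The argument is the one given there, which follows [4], with its two cases handled together. We claim no new idea for it.

In this section $X,Y,Z$ are Euclidean spaces, and $Q\neq Y$ and $S$ are closed cones, not necessarily convex or with interior points. Put

$$\Delta(\bar x)=\{\xi\in Q^+\times(S_{g(\bar x)})^+:\ \xi\ne0,\ \xi\circ\nabla h(\bar x)=0\}.$$

Let $T$ denote the contingent cone. Consider limits of sequences $a_n$ such that $\beta+t_n\delta+\frac12s_na_n\in B$, where $t_n\to0^+$ and $s_n>0$. Those obtained with $s_n=t_n^2$ form $T^2(B,\beta,\delta)$. Those obtained with $s_n/t_n\to0$ and $t_n^2/s_n\to0$ form $T''(B,\beta,\delta)$. For $B=\operatorname{graph}h$, $\beta=(\bar x,b)$ and $\delta=(u,d)$, these two sets are the graphs of the derivatives that we abbreviate to $D_c^2h$ and $D_c''h$.

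**Theorem 4.1.** *Let $\bar x\in K$ and let $\nabla h$ be stable at $\bar x$. Suppose that for each $u\in T(C,\bar x)\setminus\{0\}$ with*

$$d=(v,w)=\nabla h(\bar x)u\in(-Q)\times T(-S,g(\bar x)),$$

*and each $x$ and $e=(y,z)$ satisfying* (a) *or* (b) *below, some $\xi\in\Delta(\bar x)$ has $\langle\xi,e\rangle>0$:*

(a) $x\in T^2(C,\bar x,u)$, $e\in D_c^2h(x)$ *and* $z\in T^2(-S,g(\bar x),w)$;

(b) $x\in T''(C,\bar x,u)\cap u^\perp\setminus\{0\}$, $e\in D_c''h(x)$ *and* $z\in T''(-S,g(\bar x),w)$.

*Then $\bar x$ is a local weakly efficient solution of VEPC.*

*Proof.* Otherwise there are $c_n\in K\setminus\{\bar x\}$ with $c_n\to\bar x$ and $f(c_n)\in-Q$. Put $t_n=\|c_n-\bar x\|$. Along a subsequence, $c_n=\bar x+t_nu+r_n$ with $\|u\|=1$ and $r_n=o(t_n)$. Since $(h(c_n)-b)/t_n\to d=\nabla h(\bar x)u$, the hypothesis applies to $u$.

We may assume that $\|r_n\|/t_n^2$ is bounded or tends to infinity. Put $s_n=t_n^2$ in the first case and $s_n=2\|r_n\|$ in the second. In both cases stability gives

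$$h(c_n)-b-t_nd=\nabla h(\bar x)r_n+O(t_n^2)=O(s_n).$$

So along a further subsequence,

$$\frac{2}{s_n}\big(r_n,\ h(c_n)-b-t_nd\big)\to(x,e).$$

In the first case (a) holds. In the second, $\|x\|=1$, and the identity $2t_n\langle u,r_n\rangle+\|r_n\|^2=0$ gives $x\perp u$, so (b) holds. But every $\xi\in\Delta(\bar x)$ satisfies $\langle\xi,d\rangle=0$ and $\langle\xi,h(c_n)-b\rangle\le0$. Hence $\langle\xi,e\rangle\le0$, a contradiction. □

**Note 4.2.** Condition (i) of [10, Theorem 4.1] ensures that $v\in-\operatorname{bd}Q$ for every direction $u$ considered above. Its condition (ii) then gives our hypothesis, so Theorem 4.1 contains that result.
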